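# The Query Exponent of Black-Box Multi-Attribute Nash Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash nearest neighbor search asks for $k$ of $n$ vectors that maximize Nash social welfare across attributes. With several attributes per vector, Barman, Das, Gupta, and Shiragur approximate the logarithm of the welfare (with smoothing parameter $1$) within $1-1/e$ by scanning the input, and they ask for sublinear-time algorithms. We determine how far this is possible for algorithms that build polynomially many nearest neighbor indices and use them as black boxes. Cost is the number of neighbors requested, and exponents are taken for fixed $k$ as $n$ grows.

For algorithms that choose their indices by data-independent rules and see the data only through them, the optimal cost of a ratio $\gamma\ge 1/k$ that stays a constant below $1-1/e$ has exponent
$$1-(1+o_k(1))\,\frac{\log(1/\beta_\gamma)}{\log k},\qquad \beta_\gamma=\log\frac1{1-\gamma}.$$
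In particular, ratio $k^{-\delta}$ costs $n^{1-\delta+o_k(1)}$. With arbitrary data-dependent indices, the exponent is still $1-\Theta(\log(1/\gamma)/\log k)$. Hence a fixed polynomial saving in $n$ forces a polynomial loss in $k$. The lower bounds use no complexity assumptions, and they allow exact oracles and unlimited computation.

## 1 Introduction

Nearest neighbor search systems are often required to return results that are varied as well as relevant. Barman, Das, Gupta, and Shiragur [BDGS26] model this requirement by treating each attribute, such as a color or a seller, as an agent. An attribute's utility is the total similarity of the returned vectors that carry it. The goal is to maximize the geometric mean of the smoothed utilities. They call the problem Nash nearest neighbor search (NaNNS).

With one attribute per vector, NaNNS reduces to ordinary search. The algorithm of [BDGS26] builds one index for each of the $c$ attributes, requests $k$ neighbors from each, and selects among the answers. Any existing index can be used, and the number of requested neighbors does not depend on the input size $n$.

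No such reduction is given for the multi-attribute setting. There, [BDGS26] prove NP-hardness and analyze a greedy $(1-1/e)$-approximation that examines all $n$ vectors. Their experiments run it on a pool of $10{,}000$ nearest neighbors, and they leave sublinear-time algorithms open. We study the resulting question: *how many neighbors must be requested to guarantee a given approximation ratio?*

The difficulty is that an index reports its most similar vectors first. These may be *decoys*, whose attributes lie mostly in one small set. A slightly less similar vector with fresh attributes becomes visible only in an index with few decoys. We show that a polynomial number of indices cannot be prepared against all such small sets, and we give an algorithm that matches the resulting bound.

Our access model is that of Zharkov, Singal, Padaki, and Andoni [ZSPA26], who study attention estimation and also mask vectors by decoys. For their problem, logarithmically many indices bring the cost down to logarithmic. Other work on diverse search treats different objectives: quotas [AIK+25], diversity constraints among near neighbors [CNX+26], and exact counts for several attributes [OBS26]. For maximum coverage, lower bounds are known on the space of coverage oracles [ADD09], on composable core-sets [IMMM14], and on streaming algorithms [MV19]. These concern storage or summaries, whereas our algorithms store everything and make adaptive requests.

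We use several earlier ideas.

- The algorithm combines greedy selection [NWF78] with locality-sensitive filters for sets, in the spirit of [CP17, AK20].
- Our oblivious model is an analogue of the list-of-points model [ALRW17], where lower bounds come from hypercontractivity; see [AJW25] for a partial match bound in that model. We need a *reverse* hypercontractive inequality [MOS13] with nearly optimal constants for one particular channel, and we prove it directly.
- The data-dependent bound uses spread families [ALWZ21] and Frieze's device of boosting a second-moment estimate by concentration [Fri90].

### Our Contributions

- We determine the trade-off between ratio and query exponent for oblivious algorithms, including its leading constant as $k\to\infty$ (Theorem 1).
- We show that data-dependent indices improve the saving in the exponent by at most a constant factor (Theorem 2). Above ratio $1-1/e+2/k$, the cost is linear however many indices are built (Theorem 3).
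- We give the matching algorithm (Theorem 4). It works with approximate oracles. With exact oracles and fixed $k$, it attains any ratio below $1-1/e$ at cost polynomially sublinear in $n$.

The lower bounds apply to black-box algorithms only. They do not cover algorithms that read the query's coordinates, alter an index internally, or append attribute information to the vectors.

## 2 Problem Formulation and Main Results

The input is a set $P$ of $n$ vectors with identifiers $1,\dots,n$. Each $v\in P$ has a nonempty set $\mathrm{atb}(v)\subseteq[c]$ of at most $m$ attributes. A query $q$ gives similarities $\sigma(q,v)\ge0$. For $S\subseteq P$, put
$$u_\ell(S)=\sum_{v\in S:\ \ell\in \mathrm{atb}(v)}\sigma(q,v),\qquad f(S)=\sum_{\ell=1}^c\log\big(1+u_\ell(S)\big).$$
Logarithms are natural. Thus $f=c\cdot\log\mathrm{NSW}$ with smoothing parameter $\eta=1$, the objective of [BDGS26, Theorem 4]. It is monotone and submodular. Let $\mathrm{Opt}$ maximize $f$ among sets of size $k$.

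**Definition 1 (Scheme).** A *scheme* builds indices on subsets of $P$ before seeing the query. It accesses the query only through adaptive *calls*. A call $(F,b)$ to an index $F$ costs $b\ge1$. It returns the $\min(b,|F|)$ most similar vectors of $F$, with their similarities and attributes. Ties go to smaller identifiers.

The *cost* of the scheme is its worst-case total cost per query. It has *ratio* $\gamma$ if, on every instance, with probability at least $2/3$ it outputs the identifiers of a size-$k$ set $S$ with $f(S)\ge\gamma f(\mathrm{Opt})$.

A general scheme knows $P$ and all attributes throughout, and its computation is free. Evaluating one similarity is a call to a singleton index.

**Definition 2 (Oblivious scheme).** A scheme is *oblivious* if:

1. each index is defined by a predicate on a vector's own identifier, coordinates, and attributes, chosen (possibly at random) before the data are seen; and
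2. the query algorithm learns about the data only through calls.

The algorithms and heuristics of [BDGS26] are all oblivious schemes.

**Definition 3 (Query exponent).** Fix a constant $C\ge2$. Let $\rho(k,\gamma)$ be the infimum of all $\rho\ge0$ such that some scheme of ratio $\gamma$ builds at most $\mathrm{poly}(c)\,n^C$ indices and has cost at most $\mathrm{poly}(c)\,n^\rho$. The polynomials may depend on $k$ and $\gamma$. Define $\rho_{\rm obl}(k,\gamma)$ in the same way for oblivious schemes.

Clearly $\rho\le\rho_{\rm obl}\le1$.

### 2.1 Our Results

Fix a constant $\gamma_0<1-1/e$ and write $\beta_\gamma=\log\frac1{1-\gamma}$. Note that $\beta_{\gamma_0}<1$.

**Theorem 1.** *Let $1/k\le\gamma\le\gamma_0$, where $\gamma$ may depend on $k$. As $k\to\infty$,*
$$\rho_{\rm obl}(k,\gamma)=1-(1+o(1))\frac{\log(1/\beta_\gamma)}{\log k}.$$

For example, $\rho_{\rm obl}(k,k^{-\delta})\to1-\delta$ for every $\delta\in(0,1]$. Ratio $1/2$ has exponent $1-(0.366\ldots+o(1))/\log k$.

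**Theorem 2.** *For $k\ge2$ and $1/k\le\gamma\le\gamma_0$,*
$$\rho(k,\gamma)=1-\Theta\!\left(\frac{\log(1/\gamma)}{\log k}\right),$$
*with constants depending only on $C$ and $\gamma_0$. The lower bound holds with similarities in $\{0,1,2\}$.*

So, for fixed $\varepsilon>0$ and large $k$, cost $n^{1-\varepsilon}$ with $n^C$ indices permits only ratio $k^{-\Omega(\varepsilon)}$.

**Theorem 3.** *Let $\gamma>1-1/e+2/k$. For all large $n$ divisible by $k$, every scheme of ratio $\gamma$ has cost at least $2n/(3k^2)-1$ on instances with $c=O(k^4\log n)$, however many indices it builds.*

**Algorithmic Result.** An oracle is *$\alpha$-approximate* if a call $(F,1)$ returns a vector whose similarity is at least $\alpha$ times the maximum in $F$. We assume that $\alpha\in(0,1]$ is known and that answers depend only on the index and the query. The notation $\widetilde O$ hides factors polynomial in $k,m,1/\varepsilon,1/\alpha$, and $\log n$.

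**Theorem 4.** *Let $1/k\le\beta<1$, $0<\varepsilon<1/3$, and*
$$\rho=1-\frac{\log(1/\beta)}{\log(7k/\varepsilon)}.$$
*Given an $\alpha$-approximate oracle, there is an oblivious scheme with ratio $1-e^{-(1-3\varepsilon)\alpha\beta}$ and cost $\widetilde O(n^\rho)$. It performs $\widetilde O(n^\rho)$ further arithmetic operations per query. The number and total size of its indices are $\widetilde O(n^{1+\rho})$.*

Our hard instances have the attribute-class structure used in the experiments of [BDGS26]: every vector has one attribute from each of $m$ classes. For fixed $k$, both $m$ and $c$ are polylogarithmic in $n$. Some growth of $m$ is necessary, since one index per attribute set gives an exact scheme of cost at most $kc^m$.

## 3 NaNNS with Sublinear Cost

The algorithm is greedy. In each round it searches random filters that tend to avoid the attributes already served. Set
$$H=\frac{2\beta k}{\varepsilon},\qquad h=\left\lceil\frac{\log n}{\log(7k/\varepsilon)}\right\rceil,\qquad N=\left\lceil3k\,\big(e(H+1)\big)^h\right\rceil .$$
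Since $H\ge6$, we have $e(H+1)\le7\beta k/\varepsilon$. Therefore
$$N=\widetilde O(n^\rho)\qquad\text{and}\qquad n\beta^h\le n^\rho.\tag{1}$$

**Preprocessing.** Let $\mathcal W$ consist of the numbers $m(1-\varepsilon)^i$, for integers $i\ge0$, that are at least $1/(6k)$. A *filter at scale* $W$ draws independent Poisson variables $Z_{i,\ell}$ of mean $1/(HW)$, for $i\in[h]$ and $\ell\in[c]$. It defines
$$F=\Big\{v:\ \textstyle\sum_{\ell\in\mathrm{atb}(v)}Z_{i,\ell}\ge1\ \text{ for all }i\in[h]\Big\}.$$
Draw $N$ independent filters for each of the $k$ rounds and each $W\in\mathcal W$. For each filter $F$, build an index on $F\cap I$ for every node $I$ of a balanced binary tree over the identifiers. Also build an index on $P$.

**Weights.** Given the current set $S$ and a number $\lambda>0$, put $\theta=e^\lambda-1$ and
$$w_\ell=\frac1\lambda\log\Big(1+\frac{\theta}{1+u_\ell(S)}\Big)\in(0,1],\qquad w(v)=\sum_{\ell\in\mathrm{atb}(v)}w_\ell,\qquad D=\sum_{\ell}(1-w_\ell).$$
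At scale $W$, put $p=e^{-D/(HW)}$. Call $v$ *good* if $v\notin S$ and $w(v)\ge(1-\varepsilon)\beta W$, and *bad* otherwise.

> **Algorithm 1: Filtered-Nash-ANN**
>
> 1. Call $(P,1)$ and let $\sigma_0$ be the returned similarity. If $\sigma_0=0$, output any $k$ vectors. Otherwise let $\Lambda=\log(1+\sigma_0/\alpha)$, and let $\mathcal L$ be the set of multiples of $\varepsilon\alpha\Lambda/(3km)$ in $(0,\Lambda]$.
> 2. Starting from $S=\emptyset$, perform $k$ rounds of the following.
>    - For each $(\lambda,W)\in\mathcal L\times\mathcal W$ with $D\le HW$, take the first $\lceil3k((H+1)/p)^h\rceil\le N$ filters for this round and scale. *Open* each independently with probability $\prod_{i,\ell}w_\ell^{Z_{i,\ell}}$. Run $\mathrm{Search}(F,\text{root})$ on each opened filter $F$.
>    - Add to $S$ the candidate from this round with the largest marginal gain. If there is none, add any new vector.
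> 3. Output $S$.
>
> $\mathrm{Search}(F,I)$: Call $(F\cap I,1)$. Stop if the answer is empty or has similarity below $\alpha\theta$. If the answer is good, record it as a candidate and stop. Otherwise run Search on the children of $I$, if any.

### 3.1 Proof of Theorem 4

Write $\gamma=1-e^{-(1-3\varepsilon)\alpha\beta}$. We use two lemmas, which are proved at the end of the section.

**Lemma 5.** *Suppose a round starts with $f(S)<\gamma f(\mathrm{Opt})$, and let $\Delta=(f(\mathrm{Opt})-f(S))/k$. Then there are $v^*\notin S$ and $(\lambda,W)\in\mathcal L\times\mathcal W$ with*
$$\sigma(q,v^*)\ge\theta,\qquad w(v^*)\ge W,\qquad D\le HW,\qquad \lambda W\ge(1-\varepsilon)^2\Delta .$$

**Lemma 6.** *Fix $S,\lambda,W$ and a vector $v$. A fresh filter is opened and contains $v$ with probability $\big(p\,(1-e^{-w(v)/(HW)})\big)^h$.*

*Proof of Theorem 4.* Each round's filters are independent of the set $S$ at the start of that round.

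We first bound the cost for one round and one pair $(\lambda,W)$. Search recurses only at nodes that return a bad vector, and a vector is returned at most once per level of the tree. Hence an opened filter with $z$ bad vectors causes $O(1+z\log n)$ calls.

Since $(1-\varepsilon)/H\le1/(H+1)$, Lemma 6 gives probability at most $(p\beta/(H+1))^h$ for each bad vector outside $S$. The expected total number of bad vectors over the opened filters is therefore at most $4kn\beta^h+kN$, where the second term accounts for $S$. By (1), the expected cost of the whole query is $\widetilde O(n^\rho)$.

At most $km$ weights differ from $1$, so each filter and each call needs $\widetilde O(1)$ other operations. Each filter yields $O(n)$ indices of total size $O(n\log n)$.

For the ratio, consider a round with $f(S)<\gamma f(\mathrm{Opt})$, and take $v^*,\lambda,W$ from Lemma 5. Since $1-e^{-1/H}\ge1/(H+1)$, Lemma 6 shows that some opened filter contains $v^*$, except with probability $e^{-3k}$.

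In that filter, every node containing $v^*$ returns similarity at least $\alpha\theta$, and $v^*$ itself is good. So Search finds a good vector $v$ with $\sigma(q,v)\ge\alpha\theta$. Using $\log(1+\alpha x)\ge\alpha\log(1+x)$, its marginal gain is at least
$$\alpha\lambda\,w(v)\ge\alpha\beta(1-\varepsilon)\lambda W\ge(1-3\varepsilon)\alpha\beta\Delta .$$
Suppose no round fails. Then either $f(S)$ reaches $\gamma f(\mathrm{Opt})$ early, or at the end
$$f(\mathrm{Opt})-f(S)\le\big(1-(1-3\varepsilon)\alpha\beta/k\big)^kf(\mathrm{Opt})\le(1-\gamma)f(\mathrm{Opt}).$$
Finally, abort when the cost exceeds four times our bound on its expectation. The total failure probability is at most $ke^{-3k}+1/4<1/3$. ∎

*Proof of Lemma 5.* From $f(S)<\gamma f(\mathrm{Opt})$ and $\gamma/(1-\gamma)\le e^\beta-1\le2\beta$, we get
$$f(S)\le2\beta k\Delta,\qquad f(\mathrm{Opt})\le3k\Delta .$$
By submodularity, some $v^*\in\mathrm{Opt}\setminus S$ has marginal gain at least $\Delta$.

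If $\sigma_{\max}$ is the largest similarity, then
$$\log(1+\sigma_{\max})\le\Lambda\le\log(1+\sigma_{\max})/\alpha\le f(\mathrm{Opt})/\alpha.$$
So the spacing of $\mathcal L$ is at most $\varepsilon\Delta/m$. Round $\log(1+\sigma(q,v^*))$ down to a multiple $\lambda$ of this spacing. Each term $\log(u_\ell(S)+e^\lambda)-\log(1+u_\ell(S))$ of the marginal gain is $1$-Lipschitz in $\lambda$, so rounding loses at most $\varepsilon\Delta$ in total. Hence $\lambda>0$ and $\lambda w(v^*)\ge(1-\varepsilon)\Delta$.

Next, $\lambda w_\ell\ge\lambda-\log(1+u_\ell(S))$. Summing over $\ell$ gives
$$D\le f(S)/\lambda\le3\beta k\,w(v^*).$$
It follows that $1\le|\mathrm{atb}(v^*)|\le w(v^*)+D\le4k\,w(v^*)$. Thus $w(v^*)\in[1/(4k),m]$, and some $W\in\mathcal W$ lies in $[(1-\varepsilon)w(v^*),w(v^*)]$. For this $W$, we have $D\le4.5\beta kW\le HW$ and $\lambda W\ge(1-\varepsilon)^2\Delta$. ∎

*Proof of Lemma 6.* Fix $i\in[h]$ and put $\pi=1/(HW)$. We have $\mathbb E\,w_\ell^{Z_{i,\ell}}=e^{-\pi(1-w_\ell)}$, so $\mathbb E\prod_\ell w_\ell^{Z_{i,\ell}}=p$. The outcomes with $Z_{i,\ell}=0$ for all $\ell\in\mathrm{atb}(v)$ contribute $p\,e^{-\pi w(v)}$ to this expectation. Subtract this contribution and multiply over the $h$ independent values of $i$. ∎

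## 4 NaNNS with Oblivious Indices

In all our lower bounds, $P$ is the standard basis of $\mathbb R^n$ and $\sigma$ is the inner product. A query can therefore assign arbitrary nonnegative similarities. The instances are random, so by averaging we may fix the scheme's coins. We write $Q$ for its cost.

Each proof compares two instances. In the *null instance*, every similarity is $2s$ or $0$, and vectors of similarity $2s$ are *decoys*. A call $(F,b)$ is *short* if $F$ has fewer than $b$ decoys in the null instance. The *planted instance* gives similarity $s$ to a set $J$ of $k$ vectors. If the scheme is oblivious, these vectors may also receive new attributes. Nothing else changes.

**Lemma 7.** *Suppose that the run on the null instance neither receives nor outputs a vector of $J$. Suppose also that it makes no short call to an index that meets $J$ in the planted instance. Then the planted run has the same output, with the same value of $f$.*

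**Lemma 8.** *Suppose every vector has $m$ attributes and similarity at most $2s$. If $|S|=k$ and at most $ykm$ attributes have positive utility under $S$, then $f(S)\le ykm\log(1+2s/y)$. In particular, for $0<y<\gamma$ and all sufficiently large $s$, we have $f(S)<\gamma km\log(1+s)$.*

The main ingredient concerns the distribution of the decoys. Take the attributes to be $[m]\times[k]$, and identify a word $x\in[k]^m$ with the attribute set $\{(i,x_i):i\in[m]\}$. Let $\mu$ be the uniform distribution on words.

Fix $\beta\in(0,1)$ and an integer $t\ge1$. Draw $T=(T_1,\dots,T_m)$, where each $T_i$ is an independent uniform element of $[k]^t$. Given $T$, the distribution $\nu_T$ chooses each $x_i$ independently:

- with probability $\beta$, it is uniform in $[k]$;
- otherwise, it is a uniformly chosen entry of $T_i$.

Write $\mu(g)$ and $\nu_T(g)$ for the expectations of a function $g$. The next lemma says that a fixed predicate is very unlikely to avoid $\nu_T$.

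**Lemma 9 (Reverse hypercontractivity).** *Let $a>0$ and $\delta\in(0,1)$, and put*
$$r=1-\delta,\qquad L=\beta^{-1/\delta},\qquad M=\frac{t}{(a+1)\log(1/\beta)}.$$
*Suppose $\delta M\ge2$ and $(1-\beta)rM\ge2\beta L$. Then, for every $m$, every $g:[k]^m\to\mathbb R_{\ge0}$, and every $\theta>0$,*
$$\Pr_T\big[\nu_T(g)<\theta\,\mu(g^r)^{1/r}\big]\le\theta^a .$$

The three lemmas are proved after the theorem.

### 4.1 Proof of Theorem 1

*Proof.* Put $\lambda=\log k$ and let $k$ be large. Recall that $\log(1/\beta_\gamma)$ is bounded below by a positive constant. The upper bound on $\rho_{\rm obl}$ is Theorem 4 with $\alpha=1$, $\varepsilon=1/\lambda$, and $\beta=\beta_\gamma/(1-3\varepsilon)$.

**Parameters.** For the lower bound, put $\beta=(1-1/\lambda)\beta_\gamma$. If $\beta<\lambda^8/k$, then $\log(1/\beta_\gamma)=(1-o(1))\lambda$, and $\rho_{\rm obl}\ge0$ suffices. Otherwise set
$$t=\Big\lfloor\frac{\beta k}{\lambda^2}\Big\rfloor,\qquad a=\lambda^2,\qquad L=\frac{k}{\lambda^7},\qquad \delta=\frac{\log(1/\beta)}{\log L},\qquad \xi=\frac{C+2}{a}.$$
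Then $M\ge\beta k/(4\lambda^5)\ge\lambda^3/4$ and $\delta=\Omega(1/\lambda)$. Also $\beta L\ge\lambda$, so $r=\log(\beta L)/\log L\ge1/\lambda$. Since $1-\beta=\Omega(1)$, both hypotheses of Lemma 9 hold for large $k$.

Put $y=1-e^{-\beta}+(t+2)/k$. We have $\gamma-(1-e^{-\beta})\ge\beta_\gamma/(e\lambda)$ and $(t+2)/k\le2\beta_\gamma/\lambda^2$. Hence $y<\gamma$. Choose $s$ as in Lemma 8. From now on $k$ is fixed, $n\to\infty$, and $m=\lceil k^3\log n\rceil$. Since $c=km=O(\log n)$, the scheme has at most $n^{C+1}$ indices.

**Instances.** In the null instance, all $n$ vectors are decoys, with words drawn independently from $\nu_T$. Independently choose a uniformly random $k$-set $J$. In the planted instance, assign the values of each class $i$ to $J$ by an independent uniform bijection $J\to[k]$. Each planted word has distribution $\mu$, and
$$f(\mathrm{Opt})\ge f(J)=km\log(1+s).$$

**Decoys cover little.** Fix $k$ identifiers, and let $Y_i\in[0,k]$ be the number of distinct values they take in class $i$ of the null instance. The $Y_i$ are independent, and
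$$\mathbb EY_i\le t+k\big(1-(1-\beta/k)^k\big)\le t+k(1-e^{-\beta})+1=yk-1 .$$
By Hoeffding's inequality,
$$\Pr\Big[\sum_iY_i>ykm\Big]\le e^{-2m/k^2}\le n^{-2k}.\tag{2}$$
A union bound and Lemma 8 show that, with probability $1-o(1)$, every set of $k$ decoys has value below $\gamma km\log(1+s)$.

**Short calls rarely contain a planted vector.** For an index $F$, let $g(x)\in[0,1]$ be the fraction of identifiers that its predicate would accept if their word were $x$. Given $T$, the size of $F$ in the null instance is a sum of independent indicators with mean $n\nu_T(g)$.

Put $B=8(C+2)\log n$. By Lemma 9 and the Chernoff bound, respectively, each of the following fails with probability at most $n^{-(C+2)}$:
$$\nu_T(g)\ge n^{-\xi}\mu(g^r)^{1/r},\qquad\quad n\nu_T(g)\le\max(2|F|,B).$$
So, with probability $1-o(1)$, both hold for every index. In that case, every short call $(F,b)$ satisfies
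$$\mu(g)\le\mu(g^r)\le\big(n^{\xi-1}bB\big)^r\le bB\,n^{-r(1-\xi)} .$$
The expected number of planted vectors accepted by the predicate is $k\mu(g)$.

The null run is independent of $J$ and of the planted words. Sum the last bound over its short calls and apply Lemma 7. The success probability on the planted instance is at most
$$o(1)+\frac{k(Q+k)}n+kQB\,n^{-r(1-\xi)} .$$
This must be at least $2/3$. Therefore
$$\rho_{\rm obl}(k,\gamma)\ge r(1-\xi)\ge1-\delta-\xi .$$
As $k\to\infty$, we have $\delta+\xi=(1+o(1))\log(1/\beta_\gamma)/\log k$. ∎

*Proof of Lemma 7.* Both runs start in the same state, and their indices agree outside $J$. We induct on the calls.

A call that is not short returns the $b$ decoys of $F$ with smallest identifiers. None is in $J$, so they are still the top $b$ in the planted instance. For a short call, the planted index is $F\setminus J$. The null answer avoids $J$, so it is also the planted answer. The outputs thus agree, and they consist of unchanged vectors. ∎

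*Proof of Lemma 8.* The total utility is at most $2skm$. If $z>0$ attributes have positive utility, concavity gives $f(S)\le z\log(1+2skm/z)$. This expression increases with $z$. Finally, $\log(1+2s/y)/\log(1+s)\to1$ as $s\to\infty$. ∎

*Proof of Lemma 9.* **Step 1: a scalar inequality.** We show that, for $x\ge0$,
$$\psi(x):=\beta(x-1)+(1-\beta)M\big(1-e^{-(x-1)/M}\big)\ \ge\ \frac{x^r-1}{r}.\tag{3}$$
Both sides vanish at $1$. The right side has derivative $x^{-\delta}$, and $\psi'(x)$ lies between $1$ and $e^{-(x-1)/M}$.

For $0<x\le1$, we have $\psi'(x)\le e^{(1-x)/M}\le x^{-1/M}\le x^{-\delta}$.

For $1\le x\le1+\delta M$, concavity of the logarithm and $\delta M\ge2$ give $\log x\ge(x-1)/(\delta M)$. Hence $\psi'(x)\ge e^{-(x-1)/M}\ge x^{-\delta}$. Together these prove (3) on $[0,1+\delta M]$.

For $x\ge1+\delta M$,
$$\psi(x)-\beta(x-1)\ge(1-\beta)M(1-e^{-\delta})\ge(1-\beta)M\delta/2\ge\beta L\delta/r .$$
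The function $(x^r-1)/r-\beta(x-1)$ is maximized at $x=L$. Since $L^r=\beta L$, its maximum is $\beta L\delta/r-(1/r-\beta)\le\beta L\delta/r$. This completes (3).

**Step 2: one class.** Let $m=1$, and normalize a nonzero $g$ so that $\mu(g^r)=1$. Then $\mu(g)\ge1$, so $Z:=\nu_T(g)\ge\beta$. Put $\kappa=(a+1)\log(1/\beta)/(1-\beta)$, so that $t=\kappa(1-\beta)M$. By independence of the $t$ entries of $T$, the bound $z^t\le e^{-t(1-z)}$, and (3),
$$\mathbb E\,e^{-\kappa(Z-1)}=e^{-\kappa\beta(\mu(g)-1)}\,\mu\big(e^{-(g-1)/M}\big)^t\le e^{-\kappa\,\mu(\psi\circ g)}\le1 .$$

The convex function $\kappa(z-1)-(a+1)\log z$ vanishes at $\beta$ and at $1$. So it is nonpositive on $[\beta,1]$ and nonnegative on $[1,\infty)$. The function $z^{-a-1}-e^{-\kappa(z-1)}$ has the same signs. Integrating it from $1$ gives
$$z^{-a}\le1+\frac a\kappa\big(e^{-\kappa(z-1)}-1\big)\qquad\text{for all }z\ge\beta .$$
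Hence $\mathbb EZ^{-a}\le1$.

**Step 3: many classes.** Put $p=a/(a+1)$, and write $\|\phi\|_p=(\mathbb E\phi^p)^{1/p}$. For a nonnegative function $\phi$ of $T$, Hölder's inequality gives
$$\mathbb E\phi^p\le(\mathbb E\,\phi Z)^p(\mathbb EZ^{-a})^{1-p}.$$
Let $X\sim\nu_T$; its marginal distribution is $\mu$. By Step 2 and homogeneity, for $m=1$ and all nonnegative $\phi,g$,
$$\mathbb E[\phi(T)g(X)]\ge\|\phi\|_p\,\|g\|_r.\tag{4}$$

The pairs $(T_i,X_i)$ are independent, so (4) extends to every $m$ by induction. Indeed, condition on the first $m-1$ pairs $(T',X')$ and apply (4) to the last pair. Then apply the inductive hypothesis to the functions $\|\phi(T',\cdot)\|_p$ and $\|g(X',\cdot)\|_r$.

Finally, let $\phi$ be the indicator of the event in the lemma, and suppose this event has probability $z>0$. Then $g\ne0$, and (4) gives $z\theta\|g\|_r\ge z^{1+1/a}\|g\|_r$. Thus $z\le\theta^a$. ∎

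## 5 NaNNS with Data-Dependent Indices

A general scheme could detect the planted vectors of Section 4 during preprocessing. We therefore fix the data first and let the query decide which vectors are decoys. We must then show that *any* sufficiently large subset of the data is extremely likely to contain a decoy.

### 5.1 Proof of Theorem 2

Let $\Omega=[\tau]\times[K]$, and view a word in $[K]^\tau$ as a $\tau$-element subset of $\Omega$. Call words $x_1,\dots,x_n$ *$h$-expanding* if, for every $h'\le h$, any $h'$ of them have a union of size at least $\frac{11}{12}h'\tau$.

**Lemma 10.** *Let $x_1,\dots,x_n$ be $h$-expanding, with $h\ge2$. Let $T$ contain each element of $\Omega$ independently with probability $1/4$. If $F\subseteq[n]$ has size at least $B=2h\cdot384^\tau$, then*
$$\Pr\big[\,|x_j\cap T|<\tau/2\ \text{ for all }j\in F\,\big]\le e^{-h\tau/128}.$$

*Proof of Theorem 2.* For the upper bound, choose a constant $\varepsilon\in(0,1/3)$ with $\beta_{\gamma_0}/(1-3\varepsilon)<1$. Apply Theorem 4 with $\alpha=1$ and $\beta=\beta_\gamma/(1-3\varepsilon)$. Here $\beta=O(\gamma)$ and $\beta$ is bounded away from $1$, so $\log(1/\beta)=\Omega(\log(1/\gamma))$.

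For the lower bound, set
$$R=\lfloor200\log(12/\gamma)\rfloor+1=O(\log(1/\gamma)),\qquad K=\lceil k^{1/R}\rceil,\qquad h=\lfloor\sqrt K\rfloor .$$
We show that $1-\rho(k,\gamma)=O(R/\log k)$.

Choose $K_0=K_0(C)\ge2^{48}$ so that $K\ge K_0$ implies $h\ge2(C+3)\log K$. If $K<K_0$, then $R/\log k>1/\log K_0$ and there is nothing to prove. So assume $K\ge K_0$. Fix $k$, let $n\to\infty$, and put $\tau=\lceil96\log n/\log K\rceil$.

**Data.** Draw $x_1,\dots,x_n$ independently and uniformly from $[K]^\tau$. The attributes are the tuples in $\Omega^R$. Vector $j$ receives the Cartesian power $x_j^R$, so $m=\tau^R$. Since $c=(\tau K)^R$ is polylogarithmic, the scheme has at most $n^{C+1}$ indices.

The words are $h$-expanding with probability $1-o(1)$. To see this, expose the symbols of $h'\le h$ fixed words one at a time. Each repeats an earlier symbol with conditional probability at most $h/K\le K^{-1/2}$. The probability of at least $h'\tau/12$ repeats is therefore at most
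$$2^{h'\tau}K^{-h'\tau/24}\le K^{-h'\tau/48}\le n^{-2h'} .$$
A union bound over the choices of words gives the claim.

**Queries.** After the indices are built, draw $T$ as in Lemma 10. Take $s=1$. In the null instance, vector $j$ is a decoy exactly when $|x_j\cap T|\ge\tau/2$. The planted set $J$ is an independent uniform $k$-set, and its attributes are unchanged.

**Decoys cover little.** With probability $1-o(1)$, we have $|T|\le0.3|\Omega|$. Call an attribute *heavy* if at least $0.4R$ of its $R$ entries lie in $T$. Since $K^R\le k\,e^{R/(K-1)}\le k\,e^{R/100}$, Hoeffding's inequality bounds the number of heavy attributes by
$$e^{-R/50}(\tau K)^R\le e^{-R/100}km .$$
By Hoeffding's inequality again, a decoy has at most $e^{-R/50}m$ attributes that are not heavy.

Thus Lemma 8 applies with $y=2e^{-R/100}$. Using $\log(1+x)\le\sqrt x$, every size-$k$ set in the null instance satisfies
$$f(S)\le\sqrt{2y}\,km=2e^{-R/200}km<\gamma km/6 .\tag{5}$$

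**The planted set covers much.** The words of $J$ are independent and uniform. Since $\tau\to\infty$, with probability $1-o(1)$ every two of them share at most $(1+1/R)\tau/K$ symbols. The corresponding vectors then share at most $em/K^R\le em/k$ attributes. By Cauchy–Schwarz, $J$ covers at least
$$\frac{(km)^2}{km+k^2\cdot em/k}\ge\frac{km}4$$
attributes. Hence, in the planted instance,
$$f(\mathrm{Opt})\ge(\log2)\,km/4\ge km/6 .\tag{6}$$

**Short calls use small indices.** Divide each index into blocks of size $B$, ignoring a remainder smaller than $B$. There are at most $n^{C+2}$ blocks, all determined before $T$ is drawn. By Lemma 10, each lacks a decoy with probability at most $e^{-h\tau/128}\le n^{-(C+3)}$.

So, with probability $1-o(1)$, every block contains a decoy. Every short call $(F,b)$ then has $|F|<bB$, and the indices of all short calls together contain at most $QB$ vectors.

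The set $J$ is independent of the null run. By Lemma 7, (5), and (6), the success probability is at most
$$o(1)+k(QB+Q+k)/n .$$
Therefore $Q=\Omega_k(n/B)$. Since $96\log384<572$, we have $B=O_k(n^{572/\log K})$. It follows that $1-\rho(k,\gamma)\le572/\log K\le572R/\log k$. ∎

For Lemma 10 we use two standard facts about a product measure on $\{0,1\}^\Omega$.

- **Harris's inequality** [Har60]. The probability of an intersection of increasing events is at least the product of their probabilities.
- **Talagrand's inequality** [Tal95]. For an event $\mathcal B$, let
$$d(T,\mathcal B)=\sup_{w\ge0,\ \|w\|_2=1}\ \min_{T'\in\mathcal B}\ \sum_{\omega\in T\triangle T'}w_\omega .$$
Then $\Pr[\mathcal B]\cdot\Pr[d(T,\mathcal B)\ge u]\le e^{-u^2/4}$ for all $u\ge0$.

*Proof of Lemma 10.* Put $\kappa=384$. Split $F$ into $h$ parts, each of size greater than $\kappa^\tau$, and consider one part $G$.

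For $Z\subseteq\Omega$, let $G_Z=\{j\in G:Z\subseteq x_j\}$. Choose an inclusion-maximal $Z$ with $|G_Z|\ge\kappa^{-|Z|}|G|$. Then $|Z|\le\tau$, so $|G_Z|>1$. By expansion, two words share at most $\tau/6$ symbols. Hence $|Z|\le\tau/6$.

For $j\in G_Z$, put $y_j=x_j\setminus Z$. By maximality, any set $Y$ is contained in at most a $\kappa^{-|Y|}$ fraction of the sets $y_j$. Define
$$V=\frac1{|G_Z|}\sum_{j\in G_Z}4^{|y_j|}\,\mathbf 1\{y_j\subseteq T\}.$$
Then $\mathbb EV=1$. For independent uniform $j,j'\in G_Z$,
$$\mathbb EV^2=\mathbb E_{j,j'}\,4^{|y_j\cap y_{j'}|}=\mathbb E_j\sum_{Y\subseteq y_j}3^{|Y|}\Pr_{j'}[Y\subseteq y_{j'}]\le(1+3/\kappa)^\tau\le e^{\tau/128}.$$
So $V>0$ with probability at least $e^{-\tau/128}$. In that case, some word of $G$ has at most $\tau/6$ symbols outside $T$.

Let $\mathcal A$ be the event that each of the $h$ parts has such a word. Harris's inequality gives $\Pr[\mathcal A]\ge e^{-h\tau/128}$.

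Let $\mathcal B$ be the event in the lemma. For $T\in\mathcal A$, choose one such word from each part, and let $U$ be the intersection of their union with $T$. By expansion,
$$\tfrac34h\tau=\big(\tfrac{11}{12}-\tfrac16\big)h\tau\le|U|\le h\tau .$$
Every $T'\in\mathcal B$ contains fewer than $h\tau/2$ elements of $U$. It therefore differs from $T$ on at least $h\tau/4$ elements of $U$. Taking $w=\mathbf 1_U/\sqrt{|U|}$ gives $d(T,\mathcal B)\ge\sqrt{h\tau}/4$.

Talagrand's inequality now gives $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-h\tau/64}$, and the lemma follows. ∎

### 5.2 Proof of Theorem 3

This argument adapts the partition systems of Feige [Fei98] and their use by McGregor and Vu [MV19].

*Proof.* Let $m=\lceil k^3\log n\rceil$ and $y=1-1/e+2/k<\gamma$, and choose $s$ as in Lemma 8. Divide the identifiers into $n/k$ consecutive groups of size $k$. In each group and each of $m$ classes, assign the $k$ values by an independent uniform bijection.

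Vectors from distinct groups have independent uniform words. Apply the calculation in (2) with $\beta=1$ and $t=0$. It shows that we can fix the data so that any $k$ or fewer vectors from distinct groups cover at most $ykm$ attributes.

In the null instance, each group has one decoy, chosen independently and uniformly. By Lemma 8, every size-$k$ set has value below $\gamma km\log(1+s)$. The planted set $J$ is an independent uniform group, and its planted value is $km\log(1+s)$.

Simulate a null call $(F,b)$ as follows. Go through the groups that meet $F$ in order, revealing their decoys, until $b$ decoys in $F$ have been found or the groups run out. The revealed information determines the answer. Every returned vector lies in a revealed group, and a short call reveals all groups that meet $F$.

When a group is first revealed, its decoy lies in $F$ with conditional probability at least $1/k$. At most $Q$ such successes occur in total. Hence the expected number of revealed groups is at most $kQ$.

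By Lemma 7, the scheme succeeds only if $J$ is revealed in the null run or meets its output. Thus $2/3\le(kQ+k)/(n/k)$, which is the claimed bound. ∎

## 6 Conclusion

With one attribute per vector, NaNNS needs a number of neighbors that is independent of $n$. With many attributes and polynomially many black-box indices, every constant ratio below $1-1/e$ has query exponent $1-\Theta(1/\log k)$. For oblivious schemes we also obtain the leading constant, and the limiting trade-off between ratio $k^{-\delta}$ and cost $n^{1-\delta}$.

Two questions remain. Theorem 2 does not determine the leading constant for data-dependent indices, which may differ from the oblivious one. Also, Algorithm 1 uses indices of total size $\widetilde O(n^{1+\rho})$, and we do not know the trade-off at near-linear space.
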